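# Priority Vectors Are Necessary for Fast Monotone Formulations of Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable structure learning usually enforces acyclicity on $d$ nodes with a constraint of cubic cost. COSMO reaches quadratic cost by adding one priority per node. We ask whether far fewer auxiliary parameters, of any kind, could also give a polynomial speed-up. We prove that they cannot for formulations that represent every DAG exactly and are computed from the squared weights by continuous nondecreasing binary operations. The dependence on the parameters is unrestricted. In this class, $\Theta(d\log(d^3/s))$ parameter bits are necessary and sufficient to reach cost $s$, for all $s$ from order $d^2$ up to $d^3/\operatorname{polylog}d$. Moreover, the parameters of any polynomially faster formulation contain approximate priorities: once a vanishing fraction of a random priority vector is revealed, they carry on average $\Omega(\log d)$ bits about each remaining priority. The lower bounds extend to soft monotone penalties that only need to detect directed triangles. There the exponent $3$ becomes $5/2$, which we show is sharp.

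## 1 Introduction

Continuous methods for learning a Directed Acyclic Graph (DAG) need a way to keep their solution acyclic. NOTEARS (Zheng et al., 2018) and DAGMA (Bello et al., 2022) evaluate a function of the weights that vanishes exactly on DAGs, at cubic cost per step. COSMO (Massidda et al., 2023) instead optimizes an additional priority vector, whose coordinates orient the arcs, and has quadratic cost. The saving is paid for with $d$ new variables that describe a whole ordering of the nodes.

It is natural to ask whether this payment is necessary. A short latent code, or a few bits per node, might steer a cheap constraint. The parameters might also encode something unrelated to an ordering. Counting does not exclude these options, since a single parameter value can serve all $d!$ orderings, as it does in NOTEARS.

We settle the question for *monotone* formulations. This class contains the usual polynomial and log-determinant constraints, the priority penalty associated with COSMO, and their sums and products. It does not contain general programs that use cancellation or branch on the weights. The results need no complexity-theoretic assumption.

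**Contributions.**

- We prove that the parameters of every exact monotone formulation of cost $d^{3-\eta}$ carry, on average, $\Omega(\eta\log d)$ bits about the priority of an individual node, given the priorities of a vanishing fraction of the others (Theorem 1).
- We determine the trade-off between cost and parameter bits for exact monotone formulations, up to a constant factor in the number of bits (Theorem 2). Any polynomial speed-up needs a constant fraction of the bits of a topological order.
- We prove both lower bounds for soft monotone formulations below cost $d^{5/2}$. At cost $O(d^{5/2})$, a total of $O(\log d)$ bits suffices to detect all cycles of bounded length (Proposition 2).
- Under a Lipschitz or an algebraic condition on the parameters, we deduce that $\Omega(d)$ real parameters are necessary (Corollary 1). In this sense the dimension of COSMO's priority vector is optimal up to a constant.

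Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 states the results. The appendices contain all proofs.

## 2 Related Works

**Table 1.** Parameter bits of monotone formulations, for fixed $\eta>0$ and large $d$.

| Formulation | Cost | Bits | Source |
|---|---|---|---|
| Exact, no parameters | $O(d^3)$ | $0$ | Bello et al. (2022) |
| Priority vector | $O(d^2)$ | $O(d\log d)$ | Massidda et al. (2023) |
| **Best exact**, $\eta<1$ | $d^{3-\eta}$ | $\Theta(\eta\, d\log d)$ | Theorem 2 |
| **Soft** | $O(d^{5/2})$ | $O(\log d)$ | Proposition 2 |
| **Any soft** | $d^{5/2-\eta}$ | $\Omega(\eta\, d\log d)$ | Theorem 2 |

**Constraints and Priorities.** Many exact constraints are traces of power series with positive coefficients (Zheng et al., 2018; Zhang et al., 2025). Wu et al. (2026) bound the order of vanishing of smooth exact constraints. Yu et al. (2021) and Massidda et al. (2023) use node potentials to avoid a constraint in part or entirely. Propositional encodings of acyclicity show a similar choice between transitive closure and node labels (Janota et al., 2017). In distributed verification, acyclicity needs labels of logarithmic length (Korman et al., 2010), but that bound relies on the verifier being local. We know of no published bound on the parameters that a fast global evaluation needs.

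**Monotone Circuits.** Our treatment of a single program builds on the approximation method of Razborov (1985) and its extension to real gates (Pudlák, 1997; Haken and Cook, 1999). That method gives nearly cubic bounds for separating triangles from bipartite graphs (Razborov, 1985; Alon and Boppana, 1987). Here the negative instances are DAGs. More importantly, a size bound says little about parameters. Merging the programs for all parameter values multiplies the size by the number of values, so a cubic size bound can only show that $\Omega(\log d)$ bits are needed. Our bound is larger by a factor $d$.

**Conditioning Arguments.** We use the pinning method, in which revealing a few coordinates makes others nearly independent (Montanari, 2008; Raghavendra and Tan, 2012). Our repeated conditioning on rare events is in the spirit of density restoration (Göös et al., 2017).

## 3 Background

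**Graph Theory.** Let $V=\{1,\dots,d\}$ with $d\ge3$. All matrices have zero diagonal, and we identify a directed graph with its $0/1$ adjacency matrix. A *triangle* $\Delta$ is a graph whose only arcs form a directed $3$-cycle. For $v\in\Delta$, we write $v^-$ and $v^+$ for its predecessor and successor. A priority vector $p\in\mathbb R^V$ defines the DAG $T(p)$, with $T(p)_{uv}=1$ if and only if $p_u<p_v$. When the priorities are distinct, we call $T(p)$ a *complete DAG*.

**Structure Learning.** For a weight matrix $W$, constraints act on the nonnegative matrix $A=W\circ W$. COSMO sets $W=H\circ S_{t,\varepsilon}(p)$, where $S_{t,\varepsilon}(p)_{uv}=\sigma((p_v-p_u-\varepsilon)/t)$ and $\sigma$ is the logistic function.

**Information.** Logarithms are natural. We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

## 4 The Parameters of a Fast Formulation

### 4.1 Monotone Formulations

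A *monotone program* of size $s\ge1$ is a sequence of $s$ gates. Each gate applies a function $[0,\infty)^2\to[0,\infty)$, nondecreasing in both arguments, to entries of $A$ or to earlier gates. The last gate is the output. Sums, products, maxima, minima, constants, sigmoids and ReLUs are all allowed.

**Definition 1 (Monotone Formulation).** A formulation of cost $s$ is a family $(h_\theta)_{\theta\in\Theta}$ of monotone programs of size at most $s$.

- It is **exact** if its gates are continuous and, for every $A\ge0$, the matrix $A$ is acyclic if and only if $h_\theta(A)=0$ for some $\theta$. Such a $\theta$ is a *witness* for $A$.
- It is **soft** if $h_\theta(\Delta)\ge1$ for every $\theta$ and every triangle $\Delta$, and every complete DAG $T$ has some $\theta$ with $h_\theta(T)<1$. Such a $\theta$ is a *witness* for $T$.

Throughout, $\kappa=3$ in the exact case and $\kappa=5/2$ in the soft case.

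Both the wiring and the gates may depend arbitrarily on $\theta$. Computation that involves only $\theta$ is free.

An ordinary constraint has $|\Theta|=1$. One example is $\operatorname{tr}(I+A/d)^d-d$. Another is $-\log\det(I-A)$, computed by elimination. Step $k$ adds $-\log(1-A_{kk})$ to the output and adds $A_{uk}A_{kv}/(1-A_{kk})$ to $A_{uv}$ for $u,v>k$. Capping the pivots $A_{kk}$ at $1/2$ makes these gates globally defined and keeps the constraint exact.

The priority penalty $\sum_{u,v}A_{uv}\max(0,\varepsilon-p_v+p_u)$ is exact and has cost $O(d^2)$. Its zeros are the matrices that COSMO represents with priorities $p$ at zero temperature. At positive temperature, consider
$$h_p(A)=2\sum_{u,v}A_{uv}\bigl(1-S_{t,\varepsilon}(p)_{uv}\bigr),\qquad p\in[0,1]^d,\quad \varepsilon=\frac1{2d},\quad t=\frac{\varepsilon}{3\log d}.\tag{1}$$
This formulation is soft. Every triangle has an arc $(u,v)$ with $p_v\le p_u$, so $h_p(\Delta)\ge1$. For a complete DAG $T$, taking $p_v$ to be the rank of $v$ divided by $d$ gives $h_p(T)\le1/d$.

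### 4.2 Hidden Priorities

Nothing in Definition 1 ties the parameters to individual nodes. Our main theorem shows that low cost forces such a tie.

**Theorem 1 (Hidden Priorities).** *There is an absolute constant $C$ with the following property. Take an exact or soft monotone formulation of cost $s$, and fix one witness for each complete DAG. Let $p$ be uniform on $[0,1]^V$ and let $\theta$ be the witness of $T(p)$. Let $b\ge1$, and let $n$ be an integer with*
$$e^{Cb}\,s^{1/\kappa}\log^3d\ \le\ n\ <\ d .$$
*Then, averaging over all sets $R\subset V$ of size $n$ and all nodes $v\notin R$,*
$$\mathbb E_{R,v}\ I(p_v;\theta\mid p_R)\ \ge\ b .$$

*Proof.* See Appendix B. ∎

For $s=d^{\kappa-\eta}$ and large $d$, we can take $b=\eta\log d/(2\kappa C)$ and $n=\lceil d^{1-\eta/(2\kappa)}\log^3d\rceil$. On their own, the revealed priorities say nothing about $p_v$. Together with $\theta$, they provide on average a constant fraction of the $\log d$ nats that describe the rank of $v$.

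The proof has three parts. First, we cover the priority vectors that a small program witnesses by few events of two simple types. Second, we condition on these events repeatedly. This shows that, under any product distribution with sufficiently spread marginals, the program witnesses only an exponentially unlikely set. Third, we apply this to the law of the priorities given $\theta$. As long as its marginals are spread, this law must be far from a product, so revealing further priorities sharpens the marginals.

### 4.3 Bits and Dimensions

Summing the information over the nodes gives the trade-off.

**Theorem 2 (Cost against Parameters).** *There are absolute constants $c,C'>0$ such that every exact or soft monotone formulation of cost $s\le c\,d^\kappa/\log^{18}d$ satisfies*
$$\log|\Theta|\ \ge\ c\,d\log\frac{d^\kappa}{s}.$$
*For $C'd^2\le s\le c\,d^3/\log^{18}d$, the minimum of $\log|\Theta|$ over exact monotone formulations of cost $s$ is within constant factors of $d\log(d^3/s)$.*

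*Proof.* See Appendix A.1. ∎

The upper bound comes from rounding the priorities to $k$ levels and applying an ordinary constraint within each level.

**Proposition 1 (Coarse Priorities).** *For each integer $1\le k\le d$, there is an exact monotone formulation with cost $O(d^2+d^3/k^2)$ and $|\Theta|\le k^d$.*

*Proof.* See Appendix A.2, which also shows that the conditioning on $p_R$ cannot be removed from Theorem 1. ∎

The smaller exponent in the soft case is necessary.

**Proposition 2 (Sharpness of $5/2$).** *For every integer $\ell\ge3$, there is a soft monotone formulation with cost $O(\ell d^{5/2})$ and $|\Theta|\le d^2$. Each of its programs equals $1$ on every graph that contains a cycle of length at most $\ell$.*

*Proof.* See Appendix A.3. ∎

Thus, as the cost of a soft formulation falls from $O(d^{5/2})$ to $d^{5/2-\eta}$, the number of bits jumps from $O(\log d)$ to $\Omega(\eta\, d\log d)$.

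A single real number can store a whole ordering, so a bound on the number of real parameters needs a regularity condition. We give two.

**Corollary 1 (Dimension).** *Fix $\eta>0$ and let $d$ be sufficiently large.*

1. *Take a soft monotone formulation of cost at most $d^{5/2-\eta}$ with $\Theta\subseteq[0,1]^q$. Suppose that, for every complete DAG $T$, the map $\theta\mapsto h_\theta(T)$ takes a value at most $1/2$ and is $\lambda$-Lipschitz in the maximum norm, where $\lambda\ge1$. Then*
$$q\ge \frac{c\,\eta\, d\log d}{\log\lceil4\lambda\rceil}.$$
2. *Take an exact monotone formulation of cost at most $d^{3-\eta}$ with $\Theta\subseteq\mathbb R^q$. Suppose that it consists of one fixed circuit of sums, products and constants $\max(0,\pi_j(\theta))$, where the $\pi_j$ are polynomials of degree at most $d$. Then $q=\Omega(\eta d)$.*

*Proof.* See Appendix A.4. ∎

When $\lambda$ is polynomial in $d$, the first part also gives $q=\Omega(\eta d)$. Formulation (1) meets its assumptions with $q=d$ and $\lambda=O(d^3\log d)$. The exact priority penalty meets those of the second part with $q=d$.

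## 5 Conclusion

Among exact monotone formulations, any polynomial improvement on cubic cost needs, up to a constant factor, as much auxiliary information as a topological order. Given a vanishing fraction of the priorities, that much information is carried by the positions of individual nodes. The same holds for soft monotone penalties below the sharp exponent $5/2$. In this class, something like COSMO's priority vector is unavoidable.

The results have limits. They do not cover fast matrix multiplication, which uses cancellation, or graph search, which branches on the input. They require complete DAGs to be representable, so they leave open formulations designed only for sparse graphs. Our constants are large, and we have not determined the best constant in Theorem 2. We also do not know whether the soft exponent rises to $3$ when cycles of every length must be detected.

## References

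- N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 1987.
- K. Bello, B. Aragam and P. Ravikumar. DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*, 2022.
- L. Brim, I. Černá, P. Moravec and J. Šimša. Accepting predecessors are better than back edges in distributed LTL model-checking. *FMCAD*, 2004.
- M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- A. Haken and S. Cook. An exponential lower bound for the size of monotone real circuits. *JCSS*, 1999.
- M. Janota, R. Grigore and V. Manquinho. On the quest for an acyclic graph. arXiv:1708.01745, 2017.
- S. Jukna. Lower bounds for tropical circuits and dynamic programs. arXiv:1406.3065, 2014.
- A. Korman, S. Kutten and D. Peleg. Proof labeling schemes. *Distributed Computing*, 2010.
- R. Massidda, F. Landolfi, M. Cinquini and D. Bacciu. Constraint-free structure learning with smooth acyclic orientations. arXiv:2309.08406, 2023.
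- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 1997.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 1985.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.
- R. Wu, Z. Chen, H. Xie, D. Lian and E. Chen. Support selection beyond smooth DAG exactness. arXiv:2608.08103, 2026.
- Y. Yu, T. Gao, N. Yin and Q. Ji. DAGs with no curl. *ICML*, 2021.
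- Z. Zhang et al. Analytic DAG constraints for differentiable DAG learning. *ICLR*, 2025.
- X. Zheng, B. Aragam, P. Ravikumar and E. Xing. DAGs with NO TEARS. *NeurIPS*, 2018.

## A Deferred Proofs

### A.1 Proof of Theorem 2

We may assume that $\Theta$ is finite. Take $p$ and $\theta$ as in Theorem 1. For $0\le i<d$, define
$$a_i=\mathbb E_{|R|=i,\ v\notin R}\ I(p_v;\theta\mid p_R).\tag{2}$$
These numbers are finite because $\theta$ takes at most $d!$ values. The coordinates of $p$ are independent, so $I(p_v;\theta\mid p_R)=I(p_v;\theta,p_R)$. Hence $0\le a_0\le\dots\le a_{d-1}$. The chain rule, averaged over all orders of the coordinates, gives
$$\sum_{i<d}a_i=I(p;\theta)\le\log|\Theta|.$$

Put $x=d/s^{1/\kappa}$. For $c\le1$, the hypothesis gives $x\ge c^{-1/3}\log^6d$. If $c$ is small enough, then $\sqrt x\ge3\log^3d$ and $b=(\log x)/(2C)\ge1$. Therefore
$$e^{Cb}s^{1/\kappa}\log^3d=\frac{d\log^3d}{\sqrt x}\le \frac d3\le\lfloor d/2\rfloor .$$
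Theorem 1 gives $a_{\lfloor d/2\rfloor}\ge b$, and so
$$\log|\Theta|\ge \frac{db}2=\frac{d}{4C\kappa}\log\frac{d^\kappa}s .$$
This is the lower bound, after decreasing $c$ if needed.

For the upper bound, write the cost in Proposition 1 as at most $C_0(d^2+d^3/k^2)$. Take $C'=2C_0$ and $k=\lceil(C'd^3/s)^{1/2}\rceil$. The cost is then at most $s$, and $d\log k=O(d\log(d^3/s))$. ∎

### A.2 Proof of Proposition 1

Let $\Theta$ consist of the maps $\theta:V\to\{1,\dots,k\}$ whose level sets have at most $\lceil d/k\rceil$ nodes. Write $A_B$ for the principal submatrix on a level set $B$, and define
$$h_\theta(A)=\sum_{\theta(u)>\theta(v)}A_{uv}+\sum_B\mathbf 1^\top A_B^{|B|}\mathbf 1 .$$
This vanishes exactly when no arc goes to a lower level and no level contains a cycle. In that case $A$ is acyclic. Conversely, cutting a topological order into consecutive pieces gives a witness for any DAG. Each level needs $|B|$ matrix–vector products, so the cost is $O(d^2+k\lceil d/k\rceil^3)$. ∎

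*The conditioning in Theorem 1 is needed.* Let $k$ divide $d$, and multiply the $k$ programs whose maps differ by a cyclic shift of the levels. The result is exact and has cost $O(kd^2+d^3/k)$, which is polynomially subcubic for $k$ near $d^{1/4}$. Its witness gives the levels only up to a shift. Given the witness, the rank of each node is uniform, so $I(p_v;\theta)=0$.

### A.3 Proof of Proposition 2

We propagate maximal labels, as in the cycle detection method of Brim et al. (2004). Let $\theta:V\to\{1,\dots,d\}$ be a bijection, and start with $y_v=1$ for all $v$. One round computes
$$z^0_v=\theta(v)y_v,\qquad z^j_v=\max_u A_{uv}z^{j-1}_u\quad(1\le j\le\ell),$$
and then sets
$$y_v\leftarrow\min\Bigl(1,\ \max\bigl(0,\ \max_{1\le j\le\ell}z_v^j-\theta(v)+1\bigr)\Bigr).$$
After $k=\lceil4\sqrt d\rceil$ rounds, output $\max_vy_v$. This program is monotone and has size $O(\ell d^{5/2})$.

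On a graph, each $y_v$ is $0$ or $1$. Call $v$ active if $y_v=1$. A node $v$ is active after a round exactly when a walk of length between $1$ and $\ell$ reaches it from a previously active node with label at least $\theta(v)$. Nodes on a cycle of length at most $\ell$ therefore stay active.

On a complete DAG, output $1$ implies that $k$ nodes have decreasing labels along the topological order. For a uniformly random $\theta$, this has probability at most
$$\binom dk\frac1{k!}\le\Bigl(\frac{e^2d}{k^2}\Bigr)^k<\frac12 .$$
Draw $d^2$ independent bijections. The probability that some complete DAG has no witness among them is at most $d!\,2^{-d^2}<1$. ∎

### A.4 Proof of Corollary 1

For the first part, split $[0,1]^q$ into $\lceil4\lambda\rceil^q$ equal cubes. Keep one point of $\Theta$ from each cube that meets $\Theta$. Every complete DAG has value at most $3/4$ at some retained point, so the retained family is soft. Theorem 2 gives the claim.

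For the second part, whether $h_\theta(A)$ vanishes depends on $\theta$ only through the signs of the $\pi_j(\theta)$. A collection of at most $s$ real polynomials of degree at most $d$ in $q$ variables has at most $(O(sd))^q$ sign patterns (Warren, 1968; Pollack and Roy, 1993). Keeping one parameter value for each pattern attained on $\Theta$ gives an exact formulation with $\log|\Theta|=O(q\log d)$. Theorem 2 again gives the claim. ∎

## B Proof of the Hidden Priorities Theorem

A *detector* on a node set $U$ is a monotone program $h$ with $h(\Delta)\ge1$ for every triangle on $U$. It is *Boolean* if all its gates take values in $\{0,1\}$ on graphs. Write
$$\Omega(h)=\{p\in\mathbb R^U:\ h(T(p))<1\}.$$
This set is unchanged when a common constant is added to all priorities.

Lemma 1 reduces exact formulations to Boolean detectors. Lemma 2 covers $\Omega(h)$ by simple events. Lemma 3 iterates that cover, and Lemma 4 derives its hypothesis from an entropy bound.

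### B.1 Reduction to Boolean Detectors

The next lemma adapts the folklore passage from semiring circuits to Boolean circuits (Jukna, 2014, Lemma 7).

**Lemma 1.** *Let $h$ be a monotone program with continuous gates. There is a Boolean monotone program $\bar h$ of the same size such that, for every graph $G$, we have $\bar h(G)=0$ if and only if $h(\delta G)=h(0)$ for some $\delta>0$.*

*Proof.* Define $\bar g(G)\in\{0,1\}$ by this rule for every input or gate $g$. For the input $A_{uv}$, it equals $G_{uv}$.

Let $g=\varphi(g_1,g_2)$ and $x_i=g_i(0)$. For $e\in\{0,1\}^2$, set $\bar\varphi(e)=0$ if $\varphi(x+\tau e)=\varphi(x)$ for some $\tau>0$, and $\bar\varphi(e)=1$ otherwise. This Boolean function is monotone.

Put $e_i=\bar g_i(G)$. As $\delta$ decreases to zero, $g_i(\delta G)-x_i$ is eventually zero if $e_i=0$. If $e_i=1$, it stays positive and tends to zero. Thus, for each $\tau>0$, we have $g_i(\delta G)\le x_i+\tau e_i$ for all small $\delta$. Likewise, for each $\delta>0$, we have $g_i(\delta G)\ge x_i+\tau e_i$ for all small $\tau$. Monotonicity of $\varphi$ now gives $\bar g(G)=\bar\varphi(e)$. ∎

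Suppose that $\theta$ witnesses a complete DAG $T$ in an exact formulation. Then $h_\theta(0)=h_\theta(T)=0$, while $h_\theta(\delta\Delta)>0$ for all triangles $\Delta$ and all $\delta>0$. Hence $\bar h_\theta$ is a Boolean detector with $\bar h_\theta(T)=0$.

### B.2 Covering the Witnessed Priorities

Fix a set $U$ of $m$ nodes and a detector $h$ on $U$ of size at most $s$. Fix also $0<\gamma\le1$, $L\ge1$ and a positive integer $M$. Put
$$\Lambda=L\ \text{ if $h$ is Boolean},\qquad \Lambda=3L\sqrt m\ \text{ otherwise}.$$
There are at most $m^3/3$ triangles on $U$, and each node lies in at most $m^2$ of them.

Given measurable *weights* $w_v:[0,1]\to[0,1/2]$, define
$$\omega_\Delta(r)=\int_0^r\min_{v\in\Delta}w_v(y)\,dy,\qquad P(\Delta,v,r)=\{p:\ -r<p_{v^-}<p_v<p_{v^+}<r\}.$$
We use two types of events.

- A *gap event* has the form $\{p:\ p_x\notin J_x\text{ for all }x\}$. Here the $J_x\subseteq[-1,1]$ are possibly empty intervals with $\sum_x\int_{J_x}w_x(|y|)\,dy=L$.
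- A *matching event* is the complement of $\bigcup_{i=1}^MP(\Delta_i,v_i,r_i)$. Here the triangles are node-disjoint and $\omega_{\Delta_i}(r_i)\ge\gamma/2$.

**Lemma 2 (Covering).** *Let $\mathcal T=\{\Delta:\omega_\Delta(1)\ge\gamma\}$. If*
$$|\mathcal T|>3Mm^2+108M^2s\Lambda/\gamma,$$
*then $\Omega(h)$ is contained in a union of at most $55M^2ms$ gap and matching events.*

*Proof.* We process the gates in order and build a list of events. The construction does not depend on $p$. Call $p$ *regular* if it lies in none of the events listed so far.

Each $\Delta\in\mathcal T$ has a radius $r_\Delta$, which starts at $1$ and can only decrease. The triangle is *live* while $\omega_\Delta(r_\Delta)\ge\gamma/2$, and is discarded afterwards. For an input or gate $g$, consider the inequality
$$g(T(p))\ge g(\Delta).\tag{3}$$
We say that $\Delta$ is *free* for $g$ if (3) holds for all regular $p$. It is *anchored at* $v\in\Delta$ for $g$ if (3) holds for all regular $p\in P(\Delta,v,r_\Delta)$. Both properties persist when events are added or radii decrease. A triangle with $g(\Delta)=0$ is always free.

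We maintain the following invariant.

> For every input or processed gate $g$, there is a set $K_g$ of at most $3M$ nodes such that every live triangle is free for $g$ or anchored for $g$ at a node of $K_g$.

For the input $A_{uv}$, take $K_g=\{u\}$. Triangles containing the arc $(u,v)$ are anchored at $u$, and all others are free.

**Moving an anchor.** Let $\Delta_1,\Delta_2,\dots$ be distinct live triangles sharing an arc between $v$ and $v'$. Suppose that they are all anchored at $v$ for $g$, and that $g(\Delta_i)>0$. We describe a *move* that anchors at $v'$ all those that remain live. It adds at most $m$ gap events and decreases $\sum_\Delta\omega_\Delta(r_\Delta)$ by at most $\Lambda$.

Assume that the common arc is $v\to v'$. Let $x_i$ be the third node of $\Delta_i$ and $r_i$ its current radius. The nodes $x_i$ are distinct, so there are at most $m$ triangles. Define
$$N_i=\{j:\ g(\Delta_j)\ge g(\Delta_i)\},\qquad F_i(\rho)=\sum_{j\in N_i}\int_{[\rho,r_j)}w_{x_j},$$
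where $[\rho,r_j)$ is empty if $\rho\ge r_j$. The function $F_i$ is continuous and nonincreasing, with $F_i(1)=0$.

If $F_i(0)<L$, set $\rho_i=0$. Otherwise, let $\rho_i$ be the largest solution of $F_i(\rho)=L$, and list the gap event with $J_{x_j}=(-r_j,-\rho_i]$ for $j\in N_i$. In both cases $F_i(\rho_i)\le L$. Finally, replace each radius $r_i$ by $\min(r_i,\rho_i)$. Triangles with $\rho_i=0$ are thereby discarded.

To check the new anchor, let $p\in P(\Delta_i,v',\min(r_i,\rho_i))$ be regular. Then $-\rho_i<p_v<p_{v'}<\rho_i$. Since $p$ avoids the gap event, some $j\in N_i$ has $-r_j<p_{x_j}\le-\rho_i$. It follows that
$$-r_j<p_{x_j}<p_v<p_{v'}<r_j,$$
that is, $p\in P(\Delta_j,v,r_j)$. The old anchor of $\Delta_j$, with its old radius, gives $g(T(p))\ge g(\Delta_j)\ge g(\Delta_i)$.

If the common arc is $v'\to v$, use $J_{x_j}=[\rho_i,r_j)$ instead. The same argument then gives $-r_j<p_{v'}<p_v<p_{x_j}<r_j$.

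The total decrease is at most
$$D=\sum_i\int_{[\rho_i,r_i)}w_{x_i}.$$
If $h$ is Boolean, all the values $g(\Delta_i)$ equal $1$. Then the $\rho_i$ coincide, and $D=F_1(\rho_1)\le L$.

In general, split $[0,1)$ into $\lceil\sqrt m\rceil$ equal half-open cells. Each interval $[\rho_i,r_i)$ partly covers at most two cells. Since the weights are at most $1/2$, these partial cells contribute at most $\sqrt m$ to $D$ in total.

Now fix a cell, and consider the indices $j$ for which $[\rho_j,r_j)$ contains it. If there are any, let $i$ minimize $g(\Delta_i)$ among them. Each such $j$ belongs to $N_i$, and the cell lies in $[\rho_i,r_j)$. Their joint contribution on this cell is therefore at most $F_i(\rho_i)\le L$. Hence
$$D\le\sqrt m+L\lceil\sqrt m\rceil\le3L\sqrt m .$$

**Processing a gate.** Let $g=\varphi(g_1,g_2)$. We take three steps.

1. Each live triangle that is free for neither $g_1$ nor $g_2$ has anchors $v_1\in K_{g_1}$ and $v_2\in K_{g_2}$. If they differ, move its anchor for $g_2$ to $v_1$. Grouping the triangles by the two anchors and the direction of the arc between them, this takes at most $2(3M)^2=18M^2$ moves. Since $\varphi$ is monotone, every live triangle is now free for $g$ or anchored for $g$ in $K_{g_1}\cup K_{g_2}$.

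2. Scan the live triangles that are not free for $g$ in nonincreasing order of $g(\Delta)$. Select each one that is node-disjoint from those already selected, and stop if $M$ have been selected. Let $K_g$ be the union of their node sets. Every scanned triangle meets $K_g$. If $M$ triangles were selected, list their matching event, using their current anchors and radii. Every regular $p$ then satisfies (3) for some selected triangle. By the order of the scan, all unscanned triangles become free.

3. Move the anchor of each scanned triangle to one of its nodes in $K_g$, unless it is already there. This takes at most $2\cdot6M\cdot3M=36M^2$ moves and establishes the invariant for $g$.

**Conclusion.** We made at most $54M^2s$ moves and listed at most $s(54M^2m+1)\le55M^2ms$ events. Each discarded triangle lost more than $\gamma/2$, so at most $108M^2s\Lambda/\gamma$ were discarded. At most $3Mm^2$ triangles meet the set $K_h$ of the output gate.

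By hypothesis, some live triangle $\Delta$ avoids $K_h$. It must be free for $h$, so every regular $p$ has $h(T(p))\ge h(\Delta)\ge1$. ∎

### B.3 Exponential Decay under Product Distributions

**Lemma 3 (Amplification).** *In the setting of Appendix B.2, let $M=\lceil6L/\gamma^3\rceil$ and suppose that*
$$m\ge\frac{18M}\gamma,\qquad m^3>\frac{648M^2s\Lambda}{\gamma^2},\qquad 55M^2ms\,e^{-L}\le\frac12 .\tag{4}$$
*Let $\mu$ be a product of probability densities $f_v$ on $\mathbb R$ with $f_v(\pm y)\ge w_v(y)$ for $y\in[0,1]$. If $\sum_\Delta\omega_\Delta(1)\ge\gamma m^3$, then*
$$\mu(\Omega(h))\le\exp\Bigl(-\frac{\gamma m}{18M}\Bigr).$$

*Proof.* A *state* consists of a set $Q\subseteq U$, an event $E$ determined by $p_Q$, and measurable sets $Z_v\subseteq\mathbb R$. Its event is $E\cap\{p_v\notin Z_v\text{ for all }v\}$. Its weights are
$$w'_v(y)=\begin{cases}0&\text{if }v\in Q,\text{ or }y\in Z_v,\text{ or }-y\in Z_v,\\ w_v(y)&\text{otherwise.}\end{cases}$$
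Its *mass* is $\sum_\Delta\omega'_\Delta(1)$, computed from these weights. We only consider states whose events have positive probability. Conditionally on such a state, the priorities outside $Q$ are independent, with densities at least $w'_v(|y|)$ on $[-1,1]$.

We prove by induction on $j\ge0$ that a state of mass at least $\gamma m^3/2+3Mm^2j$ gives $\Omega(h)$ conditional probability at most $2^{-j}$. The case $j=0$ is trivial, so let $j\ge1$.

*The cover exists.* Triangles with $\omega'_\Delta(1)<\gamma$ contribute at most $\gamma m^3/3$ to the mass. Each other triangle contributes at most $1/2$, so there are at least $\gamma m^3/3$ of the latter. By (4),
$$3Mm^2\le\gamma m^3/6\qquad\text{and}\qquad108M^2s\Lambda/\gamma<\gamma m^3/6 .$$
Thus Lemma 2 applies with the weights $w'$.

*Each covering event is rare.* A gap event has conditional probability at most
$$\prod_{x\notin Q}\Bigl(1-\int_{J_x}w'_x(|y|)\,dy\Bigr)\le e^{-L}.$$
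The triangles of a matching event avoid $Q$, because their values $\omega'_{\Delta_i}(r_i)$ are positive. On $(-r_i,r_i)$, the three conditional densities of $\Delta_i$ dominate a common function of integral $2\omega'_{\Delta_i}(r_i)\ge\gamma$. Hence $P(\Delta_i,v_i,r_i)$ has conditional probability at least $\gamma^3/6$. The triangles are disjoint, so the matching event has conditional probability at most $e^{-M\gamma^3/6}\le e^{-L}$. By (4), the conditional probabilities of all covering events sum to at most $1/2$.

*Each covering event removes little mass.* Intersecting the state with a gap event gives a new state, obtained by adding $J_x$ to $Z_x$. This lowers $\sum_x\int_0^1w'_x$ by at most $L$, so it lowers the mass by at most $Lm^2\le3Mm^2$. Intersecting with a matching event also gives a state: add its $3M$ nodes to $Q$ and intersect $E$ with the event. This too lowers the mass by at most $3Mm^2$.

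The induction hypothesis applies to each new state. A union bound gives conditional probability at most $\frac12\cdot2^{-(j-1)}$, which completes the induction.

Apply the claim to the state with no conditions and $j=\lfloor\gamma m/(6M)\rfloor\ge\gamma m/(12M)$. The lemma follows because $(\log2)/12>1/18$. ∎

### B.4 From Entropy to Overlap

**Lemma 4.** *Let $f_v$, $v\in U$, be probability densities on $[0,1]$ with $\frac1m\sum_v\int f_v\log f_v\le2b$. Put*
$$\alpha=e^{-4b}/4,\qquad\gamma=\alpha^6/3072,$$
*and suppose that $m\ge16/\alpha^2$. Then there are a center $z$ and weights $w_v$ such that $f_v(z\pm y)\ge w_v(y)$ for $y\in[0,1]$ and $\sum_\Delta\omega_\Delta(1)\ge\gamma m^3$.*

*Proof.* Extend the densities by zero. Let $B_v=\{f_v\ge1/2\}$ and $D_v=\int f_v\log f_v$. The set $B_v$ has $f_v$-probability at least $1/2$. Data processing, applied to the indicator of $B_v$, gives
$$D_v\ge\tfrac12\log(1/|B_v|)-\log2 .$$
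Hence $|B_v|^2\ge e^{-4D_v}/16$. By Jensen's inequality, $\sum_v|B_v|^2\ge\alpha^2m$.

Let $N(z,y)$ count the nodes $v$ for which both $z-y$ and $z+y$ lie in $B_v$. A change of variables gives
$$\int_0^1\!\!\int_0^1N(z,y)\,dy\,dz=\frac14\sum_v|B_v|^2 .$$
So we can fix $z$ with $\int_0^1N(z,y)\,dy\ge\alpha^2m/4$. Set $w_v(y)=1/2$ for the nodes counted by $N(z,y)$, and $w_v(y)=0$ for the others. Every three nodes support two triangles, so Jensen's inequality gives
$$\sum_\Delta\omega_\Delta(1)=\int_0^1\binom{N(z,y)}3dy\ \ge\ \frac16\int_0^1\bigl(N(z,y)-2\bigr)_+^3\,dy\ \ge\ \frac16\Bigl(\frac{\alpha^2m}8\Bigr)^3=\gamma m^3 .\qquad∎$$

### B.5 Proof of Theorem 1

In the exact case, replace each program by its Boolean version from Lemma 1. In both cases, $h_\theta$ is now a detector and $p\in\Omega(h_\theta)$ almost surely.

**Parameters.** Take $\alpha$ and $\gamma$ from Lemma 4, and set
$$L=\log(110d^6),\qquad M=\Bigl\lceil\frac{6L}{\gamma^3}\Bigr\rceil,\qquad J=\Bigl\lceil\frac{36bM}\gamma\Bigr\rceil,$$
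$$m=\Bigl\lceil\frac{18M}\gamma\Bigr\rceil+\Bigl\lceil\Bigl(\frac{1944M^2Ls}{\gamma^2}\Bigr)^{1/\kappa}\Bigr\rceil .$$
Since $b\ge1$, we have $1/\gamma=e^{O(b)}$, and both $M$ and $J$ are at most $e^{O(b)}\log d$. Since $\kappa\ge5/2$, we have $m\le e^{O(b)}s^{1/\kappa}\log^{6/5}d$. For a large enough absolute constant $C$, it follows that
$$Jm\le e^{Cb}s^{1/\kappa}\log^3d\le n<d .$$

In particular, $M\le m<d$ and $s<d^3$, which gives the last condition in (4). The first holds by construction. The second follows from $\Lambda\le3Lm^{3-\kappa}$. Also $m\ge18/\gamma\ge16/\alpha^2$.

**The increment.** Recall the nondecreasing sequence $a_i$ from (2). We claim that
$$a_i\le b\ \text{ and }\ i+m<d\quad\Longrightarrow\quad a_{i+m}-a_i\ge\frac\gamma{36M}.\tag{5}$$

Choose disjoint sets $R$ and $U$ of sizes $i$ and $m$ uniformly at random, independently of $p$. Let $\nu$ be the conditional law of $p_U$ given $(R,U,\theta,p_R)$. Almost surely, it is uniform on a subset of $[0,1]^U$ of positive volume. Let $f_v$ be its marginal densities and $\mu$ their product. Define the nonnegative random variables
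$$X=\frac1m\sum_{v\in U}\int f_v\log f_v,\qquad Y=\mathrm{KL}(\nu\,\|\,\mu).$$

By definition, $\mathbb EX=a_i$. The relative entropy of $\nu$ from the uniform law on $[0,1]^U$ is $mX+Y$. Its expectation is the average of $I(p_U;\theta\mid p_R)$, which equals $a_i+\dots+a_{i+m-1}$ by the chain rule. Hence
$$\mathbb EY\le m\,(a_{i+m}-a_i).\tag{6}$$

Let $h'$ be obtained from $h_\theta$ by setting all entries outside $U\times U$ to zero. It is a detector on $U$ of size at most $s$, and it is Boolean in the exact case. By monotonicity, $h'(T(p_U))\le h_\theta(T(p))<1$. Thus $\nu(\Omega(h'))=1$.

By Markov's inequality, $X\le2b$ with probability at least $1/2$. When this happens, apply Lemma 4, translate all priorities by $-z$, and apply Lemma 3. This gives $\mu(\Omega(h'))\le e^{-\gamma m/(18M)}$. Data processing then yields
$$Y\ge-\log\mu(\Omega(h'))\ge\frac{\gamma m}{18M}.$$
Therefore $\mathbb EY\ge\gamma m/(36M)$. Together with (6), this proves (5).

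**Conclusion.** Suppose that $a_n<b$. Then (5) applies at $i=0,m,\dots,(J-1)m$, and gives
$$a_n\ge a_{Jm}\ge \frac{J\gamma}{36M}\ge b,$$
a contradiction. Hence $a_n\ge b$. ∎
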